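# LIMITS OF PILOT SELECTION FOR SMOOTHED CROSS-VALIDATION WITH NORMAL KERNELS

Claude

*Autonomous unpublished manuscript*

## Summary

We study how well smoothed cross-validation, with normal kernels and diagonal terms included, can perform when its pilot matrix may depend on both the data and the density. Performance is the ratio of the mean integrated squared error at the selected bandwidth matrix to its minimum. In one dimension, some pilot makes this ratio tend to one for every square-integrable density. In each dimension $d\ge2$ there is a continuously differentiable density for which no pilot does. A scale-invariant class of pilots keeps the ratio bounded for every square-integrable density if and only if it approximates all positive-definite matrices within a fixed factor. For scalar and diagonal pilots the worst-case ratio is $n^{4(d-1)/\{d(d+4)\}}$, attained up to a logarithm along a subsequence. For a standard bivariate normal density cut by an oblique line through its centre, the best such pilot gives an error of order $n^{-3/8}$, whereas a data-based unconstrained pilot gives $n^{-4/9}$.

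*Key words:* asymptotic optimality; kernel density estimation; lower bounds; non-smooth densities; unconstrained bandwidth matrices.

## 1. Introduction

Smoothed cross-validation (SCV), due to Hall, Marron & Park (1992), chooses the bandwidth of a kernel density estimator with the help of a pilot estimate. Duong & Hazelton (2005) developed it for unconstrained bandwidth matrices with a scalar pilot, and Chacón & Duong (2011) removed the constraint from the pilot too. The latter authors assume six derivatives and obtain the relative rate $n^{-2/(d+6)}$; see also Chacón & Duong (2013). With that much smoothness both kinds of pilot attain the minimal mean integrated squared error (MISE) to first order, so the evidence that unconstrained pilots estimate the density better has been numerical.

Less is known for rough densities. Stone (1984) proved that ordinary cross-validation, with diagonal bandwidths, is asymptotically optimal whenever the density and its marginals are bounded. Goldenshluger & Lepski (2011) and, for finite sets of unconstrained matrices, Varet *et al.* (2019) give oracle inequalities for other selectors. Kabgani & Lotfian (2026) justify a univariate plug-in rule with two weak derivatives. Van Es & Hoogstrate (1997) and Loader (1999) show that standard plug-in rules can fail on rough features. These failures concern particular pilots, and leave open whether a better pilot would succeed.

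We answer that question for SCV. Our lower bounds hold simultaneously for all pilots in a class, so they cover every pilot selector with values in that class. They show that Stone's theorem has an analogue for the best pilot only in dimension one, and that constraining the pilot can worsen the convergence rate of the density estimator itself. We know of no earlier bounds of this kind.

Section 2 defines the performance of the best pilot. Section 3 treats unconstrained pilots. Section 4 determines the cost of constraints and ends with exact rates for a truncated normal density. Proofs and supporting lemmas are collected in the Appendix.

## 2. Optimal bandwidths and the best pilot

Let $X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^d$ and characteristic function $\varphi$. Let $\mathcal F$ be the set of symmetric positive-definite $d\times d$ matrices, and write $G\preceq H$ when $H-G$ is positive semi-definite. With $K_H$ the $N(0,H)$ density, the kernel estimator is $\hat f_H(x)=n^{-1}\sum_{i=1}^nK_H(x-X_i)$. Put $\mathrm{ISE}(H)=\|\hat f_H-f\|_2^2$ and $\mathrm{MISE}(H)=\mathbb E\,\mathrm{ISE}(H)$.

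The target of SCV, called MISE2 by Chacón & Duong (2011), is
$$M(H)=V(H)+B(H),\qquad V(H)=n^{-1}(4\pi)^{-d/2}|H|^{-1/2},\quad B(H)=\|K_H*f-f\|_2^2 .$$
Let $H^*$ be a minimizer of $M$ and $m_n=M(H^*)$. Replacing $f$ by the pilot estimate $\hat f_G$ gives their criterion
$$\mathrm{SCV}(H;G)=V(H)+n^{-2}\sum_{i,j=1}^n(K_{2H+2G}-2K_{H+2G}+K_{2G})(X_i-X_j).\tag{1}$$
Let $\hat H_G$ minimize (1) over $H\in\mathcal F$. Our results hold however ties are broken.

For a class $\mathcal G\subset\mathcal F$ of pilots, define
$$\rho_n(\mathcal G)=\frac{\inf_{G\in\mathcal G}\mathrm{MISE}(\hat H_G)}{\inf_{H\in\mathcal F}\mathrm{MISE}(H)} .$$
The infimum over $G$ is taken with both the sample and $f$ in hand, so no selector with values in $\mathcal G$ can do better. Outer probabilities are used where necessary.

Two conditions on the density appear below.

**(D0)** $f$ is square-integrable.

**(D1)** $f$ is bounded and continuously differentiable, and $\int|t|^{2s}|\varphi(t)|^2dt<\infty$ for all $0\le s<2$.

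All results concern criterion (1). They do not cover variants that omit the terms $i=j$, or that let $G$ vary with $H$ during the minimization, as in Jones, Marron & Park (1991).

## 3. Unconstrained pilots for smoothed cross-validation

For smooth univariate densities, Jones & Sheather (1991) chose the pilot so that the diagonal terms cancel the leading smoothing bias. Our first result is an exact and global version of that idea, with no smoothness required.

**Theorem 1.** *Suppose that $d=1$ and (D0) holds. For every $n\ge2$ there is a non-random pilot $G_n$, depending on $f$, such that*
$$M(H)-m_n\le10\,\{\mathbb E\,\mathrm{SCV}(H;G_n)-\mathbb E\,\mathrm{SCV}(H^*;G_n)\}\quad\text{for all }H>0.\tag{2}$$
*Moreover, $\rho_n(\{G_n\})\to1$ in probability.*

In any dimension, an unconstrained pilot comes within a constant factor of the optimum. For a data-based version we use a rule of the type of Goldenshluger & Lepski (2011). Let $\hat G$ minimize, to within $n^{-1/2}$,
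$$\Gamma(G)=\sup_{A\in\mathcal F}\big\{\|\hat f_{A+G}-\hat f_A\|_2-2V(A)^{1/2}\big\}_++2V(G)^{1/2}.$$

**Theorem 2.** *Suppose that (D0) holds. For every sample and every $G\in\mathcal F$,*
$$M(\hat H_G)^{1/2}\le m_n^{1/2}+2\,\mathrm{ISE}(G)^{1/2}.\tag{3}$$
*Moreover, $\Pr\{\rho_n(\mathcal F)\le6\}\to1$ and $\rho_n(\{\hat G\})=O_P(1)$.*

For $d\ge2$ the constant factor cannot be removed.

**Theorem 3.** *For every $d\ge2$ there are a density satisfying (D1) and sample sizes $n_k\to\infty$ such that $\liminf_k\rho_{n_k}(\mathcal F)>1$ almost surely.*

Thus no pilot selector makes multivariate SCV asymptotically optimal for all bounded densities. In the example, the matrix equation expressing the cancellation of Theorem 1 has no positive semi-definite solution. We do not quantify the excess over one, nor claim that the constant 6 is sharp.

**Remark 1.** The range $s<2$ in Theorem 3 is best possible. If $\int|t|^4|\varphi|^2<\infty$, a standard argument, included in the Appendix, gives $\rho_n(\mathcal I)\to1$ in probability for the scalar class $\mathcal I=\{gI_d:g>0\}$.

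## 4. Constrained pilots for smoothed cross-validation

### 4.1. General pilot classes

Call $\mathcal G$ *coarsely dense* if there is $\kappa<\infty$ such that every $H\in\mathcal F$ satisfies $G\preceq H\preceq\kappa G$ for some $G\in\mathcal G$. This is exactly the flexibility that the pilot needs.

**Theorem 4.** *Suppose that $\mathcal G\subset\mathcal F$ is non-empty and closed under multiplication by positive scalars. If $\mathcal G$ is coarsely dense, then $\rho_n(\mathcal G)=O_P(1)$ under (D0). Otherwise there are a density satisfying (D1) and $n_k\to\infty$ such that $\rho_{n_k}(\mathcal G)\to\infty$ almost surely.*

### 4.2. Scalar and diagonal pilots

For $\kappa\ge1$, let $\mathcal D_\kappa$ consist of the $G\in\mathcal F$ with $D\preceq G\preceq\kappa D$ for some diagonal $D\in\mathcal F$. It contains all scalar and diagonal pilots. A scalar pilot after pre-sphering is a multiple of the sample covariance matrix. Hence, when $f$ has finite variance and $\kappa$ is large, $\mathcal D_\kappa$ also contains all pre-sphered pilots with probability tending to one.

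**Theorem 5.** *Let $d\ge2$ and $\gamma=4(d-1)/\{d(d+4)\}$.*

*(i) Under (D0), $\rho_n(\mathcal I)=o_P(n^\gamma)$.*

*(ii) There are a bounded continuous density with finite variance and $n_k\to\infty$ such that, for every $\kappa$,*
$$\Pr\{\rho_{n_k}(\mathcal D_\kappa)\ge n_k^\gamma/\log n_k\}\to1 .$$

The exponent is $1/3$ for $d=2$, and takes its largest value, $8/21$, at $d=3$.

### 4.3. A truncated normal density

The preceding lower bounds use specially built densities and subsequences. A polynomial loss also occurs for a familiar density, along the whole sequence of sample sizes.

**Theorem 6.** *Let $d\ge2$ and $f(x)=2K_{I_d}(x)1\{v^\top x>0\}$, where $v$ is a unit vector with no zero coordinate. Then $\inf_H\mathrm{MISE}(H)\asymp n^{-4/(d+7)}$. For every $\kappa$ there are $c,C>0$ such that, with probability tending to one,*
$$cn^{-\sigma}\le\inf_{G\in\mathcal D_\kappa}\mathrm{MISE}(\hat H_G)\le\inf_{G\in\mathcal I}\mathrm{MISE}(\hat H_G)\le Cn^{-\sigma},\qquad\sigma=\frac{7d+13}{4(d+1)(d+4)} .$$

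Here $\sigma<4/(d+7)$ for all $d\ge2$, while by Theorem 2 the pilot $\hat G$ attains the order $n^{-4/(d+7)}$.

## Appendix: Proofs

Positive constants $c,C$ may change between occurrences, but do not depend on $n$, $G$ or $H$. We write $\|H\|$ for the spectral norm, $e_i$ for the coordinate vectors, and w.h.p. for "with probability tending to one".

As in Chiu (1991), we work in the frequency domain. Let $\hat\varphi$ be the empirical characteristic function, $\varepsilon=\hat\varphi-\varphi$, $d\lambda=(2\pi)^{-d}dt$ and $k_H(t)=\exp(-t^\top Ht/2)$. Norms of functions of $t$ are taken in $L_2(\lambda)$. Put
$$b(u)=(1-e^{-u/2})^2,\qquad w(u)=b'(u)=e^{-u/2}-e^{-u}.$$
Then $\min(u^2,1)/7\le b(u)\le\min(u^2/4,1)$ and $w(u)\le\min(u/2,e^{-u/2})$. Also $b^{1/2}$ is concave, so $b(yu)\le y^2b(u)$ for $y\ge1$. By Parseval's identity,
$$B(H)=\int b(t^\top Ht)|\varphi|^2d\lambda,\qquad \mathrm{SCV}(H;G)=V(H)+\int b(t^\top Ht)k_G^2|\hat\varphi|^2d\lambda .$$

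As $H$ leaves the compact subsets of $\mathcal F$, $\liminf M(H)\ge\|f\|_2^2$. On the other hand,
$$M(yI_d)-\|f\|_2^2=V(yI_d)\{1-n(2^{1+d/2}-1)+o(1)\}<0\qquad(y\to\infty).$$
So $H^*$ exists. The same argument for $\hat f_G$ shows that $\hat H_G$ exists, and $H=\hat H_G$ solves
$$\tfrac12V(H)H^{-1}=\int tt^\top w(t^\top Ht)k_G^2|\hat\varphi|^2d\lambda.\tag{4}$$

Since $|\varphi|\ge1/2$ near the origin,
$$B(H)\ge c\min(\|H\|^2,1).\tag{5}$$
Hence $m_n\ge cn^{-4/(d+4)}$. As $0\le M-\mathrm{MISE}\le\|f\|_2^2/n$, the ratio $\mathrm{MISE}/M$ tends to one uniformly on $\mathcal F$. We therefore work with $M$ throughout.

The triangle inequality gives
$$|\mathrm{SCV}(H;G)^{1/2}-M(H)^{1/2}|\le\|(1-k_H)(k_G\hat\varphi-\varphi)\|_2\le\mathrm{ISE}(G)^{1/2}.\tag{6}$$
Finally, with $N(A)=\|k_A\varepsilon\|_2^2$,
$$\mathrm{SCV}(H;G)=V(H)+B_G(H)+C_G(H)+N(G)-2N(G+H/2)+N(G+H),\tag{7}$$
where
$$B_G(H)=\int b(t^\top Ht)k_G^2|\varphi|^2d\lambda,\qquad C_G(H)=2\,\mathrm{Re}\int b(t^\top Ht)k_G^2\varphi\bar\varepsilon\,d\lambda .$$

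The first lemma controls the noise over all of $\mathcal F$. Bounds like (i) are known for maximum mean discrepancies; see Sriperumbudur (2016).

**Lemma 1.** *Suppose that (D0) holds.*

*(i) $Z_n=1+\sup_{A\in\mathcal F}N(A)/V(A)$ is $O_P(1)$.*

*(ii) If $n\eta_n\to\infty$, then $\sup_{A\in\mathcal F}|N(A)-V(A)|/\{V(A)+\eta_n\}\to0$ in probability.*

*(iii) For non-random $A$ and $q$, $\mathbb E|\int qk_A\bar\varepsilon\,d\lambda|^2\le C\{V(A)/n\}^{1/2}\|q\|_2^2$.*

**Proof.** Let $F_A(x,y)=\exp\{-(x-y)^\top A^{-1}(x-y)/4\}$ and
$$\tilde F_A(x,y)=F_A(x,y)-\mathbb EF_A(x,X_1)-\mathbb EF_A(X_1,y)+\mathbb EF_A(X_1,X_2).$$
Then $N(A)/V(A)=n^{-1}\sum_{i,j}\tilde F_A(X_i,X_j)$. The $F_A$ are monotone transforms of members of a finite-dimensional vector space, so they form a VC-subgraph class (van der Vaart & Wellner 1996, lemmas 2.6.15 and 2.6.18). Continuity in $A$ makes the class pointwise measurable.

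We use the following maximal inequality (Chen & Kato 2020, section 5; see also Nolan & Pollard 1987). For such a class of symmetric kernels, bounded by one and with $\mathbb EF(X_1,X_2)^2\le a^2\le1$,
$$\mathbb E\sup_F\Big|n^{-1}\sum_{i\ne j}\tilde F(X_i,X_j)\Big|\le C\{a\log(e/a)+n^{-1/2}\log^2(e/a)\},$$
where $C$ depends only on the VC index. Taking $a=1$ proves (i), since the terms $i=j$ are bounded.

By the Cauchy–Schwarz inequality, $\mathbb EF_A(x,X_1)\le C|A|^{1/4}$ for all $x$. On $\{|A|\le\delta\}$ we may thus take $a^2=C\delta^{1/4}$, and $|\tilde F_A(x,x)-1|\le C\delta^{1/4}$ there. Hence
$$\lim_{\delta\to0}\limsup_n\mathbb E\sup_{|A|\le\delta}|N(A)/V(A)-1|=0 .$$
On $\{|A|>\delta\}$ we have $|N(A)-V(A)|\le Z_n\delta^{-1/2}/n=o_P(\eta_n)$. This proves (ii).

For (iii), let $\check q$ be the inverse Fourier transform of $q$. By the Cauchy–Schwarz and Young inequalities, the second moment is at most
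$$n^{-1}\int|K_A*\check q|^2f\le n^{-1}\|f\|_2\|K_A\|_{4/3}^2\|q\|_2^2=Cn^{-1}|A|^{-1/4}\|q\|_2^2 .\qquad\square$$

**Proof of Theorem 1.** Write $u=H^*t^2$ and $V^*=V(H^*)$. Stationarity of $M$ at $H^*$ says that $d\nu=2uw(u)|\varphi|^2d\lambda/V^*$ is a probability measure. Integrating the derivative of $x\mapsto M(xH^*)$ gives
$$M(xH^*)-m_n=\frac{V^*}2\int\Psi(x,u)\,d\nu,\qquad\Psi(x,u)=\int_1^x\Big\{\frac{w(yu)}{w(u)}-y^{-3/2}\Big\}dy .$$
The function
$$\eta(u)=\frac{uw'(u)}{w(u)}=-\frac u2+\frac{u/2}{e^{u/2}-1}$$
is decreasing. So $w(yu)/w(u)$ decreases in $u$ when $y>1$ and increases when $y<1$. It follows that $\Psi(x,\cdot)$ is non-increasing for every $x>0$, on either side of one. The second-order condition at $x=1$ reads $\int\eta\,d\nu\ge-3/2$. Since $\eta(u)\le1-u/2$, we obtain $\int u\,d\nu\le5$.

Define
$$p(g)=(1-n^{-1})\int e^{-gu}d\nu,\qquad\Delta(g)=(g+\tfrac12)^{-3/2}-(g+1)^{-3/2}.$$
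Both decrease to zero, and $\Delta(0.1)>1$. So $p(g)+\Delta(g)=1$ has a root $g>0.1$, and we take $G=G_n=gH^*$. If $g\le0.3$, Jensen's inequality gives $p(g)\ge e^{-1.5}/2>0.1$. Otherwise $p(g)\ge1-\Delta(0.3)>0.1$.

Let $S(H)=\mathbb E\,\mathrm{SCV}(H;G)$. From $\mathbb E|\hat\varphi|^2=(1-n^{-1})|\varphi|^2+n^{-1}$,
$$\frac2{V^*}\frac{d}{dx}S(xH^*)=-x^{-3/2}+(1-n^{-1})\int\frac{w(xu)}{w(u)}e^{-gu}d\nu+x^{-3/2}\Delta(g/x).$$
By the choice of $g$, this integrates to
$$\frac2{V^*}\{S(xH^*)-S(H^*)\}=(1-n^{-1})\int\Psi(x,u)e^{-gu}d\nu+\int_1^xy^{-3/2}\{\Delta(g/y)-\Delta(g)\}dy .$$
The last integral is non-negative. Both $\Psi(x,u)$ and $e^{-gu}$ are non-increasing in $u$, so by Chebyshev's association inequality the first term is at least $p(g)\int\Psi\,d\nu$. This proves (2).

We turn to the random criterion. Since $V(G)\le\sqrt{10}\,m_n$, we have $N(G)=O_P(m_n)$, and therefore
$$B_G(\hat H_G)\le2\,\mathrm{SCV}(H^*;G)+2N(G)\le4m_n+6N(G)=O_P(m_n).$$
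By (2), it is enough to prove that $\mathrm{SCV}-S=o_P(m_n)$ uniformly on $\mathcal H=\{H:B_G(H)\le C_0m_n\}$, for each $C_0\ge1$.

In (7), Lemma 1(ii) lets us replace $N$ by $V$ with uniform error $o_P(m_n)$. Apart from $B_G(H)/n$, only $C_G(H)=2\,\mathrm{Re}\int q_Hk_G\bar\varepsilon\,d\lambda$ remains, where $q_H=b(Ht^2)k_G\varphi$. For $H_1<H_2$,
$$\|q_{H_2}-q_{H_1}\|_2^2\le B_G(H_2)-B_G(H_1).$$
So $\{q_H:H\in\mathcal H\}$ has a $\delta m_n^{1/2}$-net of at most $C_0\delta^{-2}+1$ points, each of squared norm at most $C_0m_n$. At these points $C_G=o_P(m_n)$, by Lemma 1(iii) and $nm_n\to\infty$. Passing to the net changes $C_G$ by at most $2\delta\{m_nN(G)\}^{1/2}$. Letting $\delta\to0$ completes the proof. $\square$

**Proof of Theorem 2.** Inequality (3) follows by applying (6) at $\hat H_G$ and at $H^*$.

Take $G=H^*$. Expanding the squares and using Lemma 1(ii) and (iii),
$$\mathrm{ISE}(H^*)=m_n+o_P(m_n),\qquad\mathrm{SCV}(H^*;H^*)\le m_n+N(H^*)+o_P(m_n)\le2m_n+o_P(m_n).$$
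By (6), $M(\hat H_G)/m_n\le(1+\sqrt2)^2+o_P(1)$, and $(1+\sqrt2)^2<6$.

For $\hat G$, note that $\|\hat f_{A+G}-\hat f_A\|_2\le B(G)^{1/2}+N(A)^{1/2}$. Lemma 1(ii) then gives $\Gamma(H^*)\le\{3+o_P(1)\}m_n^{1/2}$. Passing through $\hat f_{\hat G+H^*}$,
$$\|\hat f_{\hat G}-\hat f_{H^*}\|_2\le\Gamma(\hat G)+\Gamma(H^*)\le2\Gamma(H^*)+n^{-1/2}.$$
Thus $\mathrm{ISE}(\hat G)=O_P(m_n)$, and (3) applies. $\square$

**Proof of Remark 1.** Take $G=gI_d$ with $g\to0$ and $ng^{(d+4)/2}\to\infty$. Then $\zeta_n=\|(1+|t|^2)(k_G\hat\varphi-\varphi)\|_2$ satisfies $\mathbb E\zeta_n^2\to0$. The middle term of (6) is at most $\min(\|H\|,1)\zeta_n$. By (5), $\mathrm{SCV}/M\to1$ uniformly on $\mathcal F$, in probability. $\square$

Theorems 3 and 4 are reduced to a deterministic problem. Let $\mu$ put mass $\beta_j/2>0$ at each of the distinct non-zero points $\pm\xi_j$, finite or countable in number, with $\sum_j\beta_j|\xi_j|^4<\infty$. For $H\in\mathcal F$ and $G\succeq0$, set
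$$M_\mu(H)=|H|^{-1/2}+\int b(s^\top Hs)\,d\mu,\qquad\beta_\infty=\sup_{\tau>0}\min_{|v|=1}\int b\{\tau(v^\top s)^2\}\,d\mu,$$
$$S_\mu(H;G)=|H|^{-1/2}+\int b(s^\top Hs)e^{-s^\top Gs}d\mu-2|G+H/2|^{-1/2}+|G+H|^{-1/2}.$$
The next construction superposes perturbations at widely separated scales, a familiar device in lower bounds (e.g. Ritov & Bickel 1990).

**Lemma 2.** *Given $\mu$ and matrices $\Sigma_k\in\mathcal F$, there are a density satisfying (D1), positive multiples $A_k$ of $\Sigma_k$, and $n_k\to\infty$ with the following properties. Take $n=n_k$, $V_k=V(A_k)$ and $[H]=A_k^{1/2}HA_k^{1/2}$. As $k\to\infty$ through a suitable infinite set:*

*(i) $M([H])/V_k\to M_\mu(H)$ for every $H\in\mathcal F$.*

*(ii) Almost surely, every sequence $G_k\in\mathcal F$ with $m=\liminf M(\hat H_{[G_k]})/V_k<\beta_\infty$ has a limit point $G\succeq0$ such that $S_\mu(\cdot;G)$ attains its minimum over $\mathcal F$ at some $H$ with $M_\mu(H)=m$.*

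**Proof.** Let $f_0$ be a Schwartz density whose characteristic function is supported in the unit ball; a normalized square of a real band-limited Schwartz function will do. Put $A_k=a_k\Sigma_k$, and let $n_k$ be the least integer for which $V_k\le a_k^2\log(1/a_k)$. Define
$$f(x)=f_0(x)\Big\{1+\sum_k\sum_{j\le k}\alpha_{kj}\cos(\xi_{kj}^\top x)\Big\},\qquad\xi_{kj}=A_k^{-1/2}\xi_j,\quad\alpha_{kj}^2=\frac{2\beta_jV_k}{\|f_0\|_2^2}.$$
The Fourier transform $\varphi_k$ of stage $k$ is supported in the unit balls about the points $\pm\xi_{kj}$. Let $\varphi_k^-$ be the transform of $f_0$ together with the earlier stages.

As $a_k\to0$ with $k$ fixed, $V_k\sim a_k^2\log(1/a_k)$ and $n_kV_k\to\infty$. So the $a_k$ can be chosen recursively to make $n_k$ increasing, all these balls disjoint from each other and from the unit ball, and each of the following at most $2^{-k}$:
$$\sum_{j\le k}\alpha_{kj}(1+|\xi_{kj}|)^{2-1/k},\qquad\|A_k\|^{1/2}\sum_{j\le k}\beta_j,\qquad V_k^{-1}\int|A_k^{1/2}t|^4|\varphi_k^-|\,d\lambda,$$
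$$n_k^{-1/2}V_k^{-1}\int|\varphi_k|\,d\lambda,\qquad\max_{l<k}V_l^{-1}\int|\varphi_k|\,d\lambda .$$
Disjointness gives $\int f=1$. The first bound shows that $f\ge0$ and that (D1) holds.

Consider functions $\chi$ with $|\chi(s)|\le C_0\min(|s|^4,1)$ and Lipschitz constant at most $C_0$. Uniformly over these, for each $C_0$,
$$V_k^{-1}\int\chi(A_k^{1/2}t)|\varphi|^2d\lambda\to\int\chi\,d\mu,\qquad V_k^{-1}\int|\chi(A_k^{1/2}t)\varphi\varepsilon|\,d\lambda\to0\ \text{ a.s.}\tag{8}$$
Indeed, the balls about $\pm\xi_{kj}$ each carry $|\varphi|^2d\lambda$-mass $\beta_jV_k/2$. The second bound controls the variation of $\chi$ over them. The third and fifth bounds, with $|\varphi|\le1$, dispose of the earlier and later stages. For the second limit, $\mathbb E|\varepsilon|\le n^{-1/2}$ and the last three bounds show that the supremum has expectation at most $3C_02^{-k}$.

By (8), $B([H])/V_k\to\int b(s^\top Hs)d\mu$ uniformly over bounded sets of $H\succeq0$. This gives (i). Pass to a subsequence on which Lemma 1(ii), with $\eta_{n_k}=V_k$, holds almost surely. Then (7) and (8) give, almost surely,
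$$V_k^{-1}\{\mathrm{SCV}([H];[G])-N([G])\}-S_\mu(H;G)\to0,\tag{9}$$
uniformly for $H$ in compact subsets and $G$ in bounded subsets of $\mathcal F$.

Take $G_k$ as in (ii), write $\hat H_{[G_k]}=[H_k]$, and restrict to a subsequence realizing $m$. If $\|H_k\|\ge\tau$, then $B([H_k])\ge B([\tau vv^\top])$ for some unit vector $v$. As $m<\beta_\infty$, the $H_k$ are therefore bounded. So are the $|H_k|^{-1/2}$, and hence the $H_k$ stay in a compact subset of $\mathcal F$.

Suppose that $\|G_k\|\ge\tau$, with leading unit eigenvector $v$. Let $\chi(s)=(v^\top s)^2e^{-\tau(v^\top s)^2}w(s^\top H_ks)$. Using (4), then $|\hat\varphi|^2\le2|\varphi|^2+2|\varepsilon|^2$ and (8),
$$c\le V_k^{-1}\int\chi(A_k^{1/2}t)|\hat\varphi|^2d\lambda\le C\int|s|^2\min(|s|^2,\tau^{-1})\,d\mu+\frac{2N([H_k/2])}{\tau V_k}+o(1).$$
Since $N([H_k/2])/V_k$ is bounded, this is impossible for a large fixed $\tau$ and large $k$. So the $G_k$ are bounded. Extract a limit point $(H,G)$ of $(H_k,G_k)$ and apply (9). $\square$

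**Proof of Theorem 3.** Fix $r=1/(2d)$, and let $a>0$ be small. Let $\nu$ put mass $r^{-2}$ at each of the points $\frac r2(\pm e_j\pm ae_1)$, $j=2,\dots,d$, and mass $\{1-(d-1)a^2\}/(2a^4)$ at each of $\pm a^2e_1$. Then $\nu$ is supported in $\{|s|\le r\}$ and $\int ss^\top d\nu=I_d$. Take $d\mu=d\nu/\{2w(|s|^2)\}$, so that $I_d$ is a stationary point of $M_\mu$.

Since $b$ is convex on $[0,1]$, $M_\mu$ is strictly convex on $\{\|H\|\le r^{-2}\}$. Since $b(u)/w(u)\le u$ on $(0,1]$, we have $M_\mu(I_d)\le1+d/2$. For every unit vector $v$, the Cauchy–Schwarz inequality gives
$$\int b\{r^{-2}(v^\top s)^2\}\,d\mu\ge\frac1{7r^4}\int\frac{(v^\top s)^4}{|s|^2}\,d\nu\ge\frac1{7dr^4}>1+\frac d2 .$$
Hence $I_d$ is the unique global minimizer of $M_\mu$, and $M_\mu(I_d)<\beta_\infty$.

Apply Lemma 2 with $\Sigma_k=I_d$. Outside a null set, $\liminf\rho_{n_k}(\mathcal F)\le1$ would imply that $I_d$ minimizes $S_\mu(\cdot;G)$ for some $G\succeq0$. Stationarity then reads
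$$\int ss^\top(1-e^{-s^\top Gs})\,d\nu=|G+\tfrac12I_d|^{-1/2}(G+\tfrac12I_d)^{-1}-|G+I_d|^{-1/2}(G+I_d)^{-1}.\tag{10}$$
We show that this has no solution $G\succeq0$ when $a$ is small. In what follows, constants depend only on $d$.

Equation (10) is the critical point equation of the strictly convex function
$$G\mapsto\operatorname{tr}G+\int e^{-s^\top Gs}d\nu+2\pi^{-d/2}\int w(|s|^2)e^{-s^\top Gs}ds$$
on $\{G:G+I_d/2\in\mathcal F\}$. So a solution is unique and inherits the symmetries of $\nu$. Thus $G=\operatorname{diag}(g_1,g_2,\dots,g_2)$ with $g_1,g_2\ge0$.

Put $y=1-\exp\{-r^2(g_2+a^2g_1)/4\}$. The $(2,2)$ entry of (10) gives
$$c\min(1,g_2+a^2g_1)\le y\le C(1+g_1)^{-1/2}(1+g_2)^{-1}.$$
Hence $g_2\le C$ and $1+g_1\le Ca^{-4/3}$. In the $(1,1)$ entry, the left side is at most $(d-1)a^2y+a^4g_1$. Because $d\ge2$, the right side is at least
$$(1+g_1)^{-3/2}\{(g_2+\tfrac12)^{-(d-1)/2}-(g_2+1)^{-(d-1)/2}\}\ge c(1+g_1)^{-3/2}.$$
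Therefore
$$c\le Ca^2(1+g_1)+a^4(1+g_1)^{5/2}\le Ca^{2/3},$$
which is false for small $a$. $\square$

**Proof of Theorem 4.** If $G\preceq H^*\preceq\kappa G$, then $\mathbb E\,\mathrm{ISE}(G)\le M(G)\le\kappa^{d/2}m_n$. The first claim follows from (3).

If $\mathcal G$ is not coarsely dense, there are $\Sigma_k$ such that no $G\in\mathcal G$ satisfies $k^{-1}\Sigma_k\preceq G\preceq k\Sigma_k$. The same holds for all positive multiples of $\Sigma_k$. Apply Lemma 2 with unit masses at the points $\pm2^{-j}e_i$, for $j\ge1$ and $i\le d$. For this measure $\beta_\infty=\infty$.

Outside a null set, $\liminf\rho_{n_k}(\mathcal G)<\infty$ would give matrices $G_k$ with $[G_k]\in\mathcal G$, and a limit point $G$ for which $S_\mu(\cdot;G)$ has a minimum. By the choice of $\Sigma_k$, this $G$ is singular. But at $H=4(G+\delta I_d)$,
$$S_\mu(H;G)\le C+|H|^{-1/2}-|G+H/2|^{-1/2}\le C-(3^{-d/2}-4^{-d/2})|G+\delta I_d|^{-1/2}.$$
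This tends to $-\infty$ as $\delta\to0$, a contradiction. $\square$

The last lemma says that a pilot which is too small forces a large variance, while one which is too large prevents $\hat H_G$ from being narrow. Part (i) is related to the minimal penalty phenomenon of Lacour, Massart & Rivoirard (2017).

**Lemma 3.** *Suppose that (D0) holds. There is $c_0>0$ such that w.h.p. the following hold for all $G\in\mathcal F$, with $H=\hat H_G$.*

*(i) If $B(G)\le c_0V(G)$, then $V(H)\ge cV(G)/Z_n$.*

*(ii) If $G\succeq ge_ie_i^\top$ with $g>0$, and $J=\int t_i^4e^{-gt_i^2}|\varphi|^2d\lambda$, then*
$$e_i^\top H^{-1}e_i\le C\big[\{J/V(H)\}^{1/2}+Z_n/g\big].$$

*(iii) If $\|G\|\le1$ and $\|H\|\le1$, then $V(H)\ge c\|H\|^2$.*

*(iv) $G\preceq Cn^{2/(d+4)}(\log n)H$.*

**Proof.** For $y\ge1$, multiply $(1-k_H)k_G\hat\varphi$ by $1-k_{yG}\le1$ and use the triangle inequality:
$$\mathrm{SCV}(H;G)^{1/2}\ge N(G)^{1/2}-N(yG)^{1/2}-N(H)^{1/2}-yB(G)^{1/2}.$$
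Since $N(5G)\le N(3G)$, we also have
$$\mathrm{SCV}(4G;G)^{1/2}\le\{V(4G)+N(G)-N(3G)\}^{1/2}+4B(G)^{1/2}.$$
Let $\theta=1-(1-3^{-d/2}+4^{-d/2})^{1/2}>0$. If $B(G)\le V(G)$, then $m_n\le2V(G)$. Comparing the two displays and using Lemma 1(ii), we get, uniformly over such $G$,
$$N(H)^{1/2}\ge\{\theta-y^{-d/4}-o_P(1)\}V(G)^{1/2}-(y+4)B(G)^{1/2}.$$
Choose $y$ large and then $c_0$ small. Since $N(H)\le Z_nV(H)$, (i) follows.

Write $u=t^\top Ht$ and $V=V(H)$. Multiplying (4) by $H$ and taking the trace,
$$\int uw(u)k_G^2|\hat\varphi|^2d\lambda=dV/2.\tag{11}$$
In the $(i,i)$ entry of (4), use $|\hat\varphi|^2\le2|\varphi||\hat\varphi|+|\varepsilon|^2$. By the Cauchy–Schwarz inequality, $w^2\le uw/2$ and (11), the first part contributes at most $(dJV)^{1/2}$. The second contributes at most $N(H/2)/g\le2^{d/2}Z_nV/g$. This proves (ii).

For (iii), restrict (11) to a fixed small ball about the origin, on which $|\hat\varphi|\ge1/2$ w.h.p.

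For (iv), split the following integral at $u=\delta=n^{-2/(d+4)}$. Since $\lambda\{u\le\delta\}=CnV\delta^{d/2}$ and $|\hat\varphi|\le1$, (11) gives
$$\int w(u)k_G^2|\hat\varphi|^2d\lambda\le CnV\delta^{1+d/2}+dV/(2\delta)\le Cn^{2/(d+4)}V .$$
Where $t^\top Gt>\log n$, we have $(t^\top Gt)k_G^2\le n^{-1}\log n$; and $\int w(u)d\lambda\le CnV$. Multiplying (4) by $G$ and taking the trace now yields $\operatorname{tr}(GH^{-1})\le Cn^{2/(d+4)}\log n$. $\square$

We use two further facts. Every $G\in\mathcal D_\kappa$ satisfies $G\succeq\kappa^{-1}\|G\|e_ie_i^\top$ for some $i$. Also, by the Cauchy–Schwarz inequality,
$$t^\top Ht\ge t_i^2/(e_i^\top H^{-1}e_i).\tag{12}$$

**Proof of Theorem 5.** (i) Let $s_n=\inf_gM(gI_d)$, which tends to zero. Put $Q=nm_n^{(d+4)/4}\ge c$, and let $x$ be the least eigenvalue of $H^*$. By (5), $\|H^*\|\le Cm_n^{1/2}$ for large $n$. With $V(H^*)\le m_n$, this gives $x^{-1/2}\le CQm_n^{-1/4}$. Hence, for $y\ge1$,
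$$M(yxI_d)\le m_n(y^2+CQ^{d-1}y^{-d/2}).$$
Taking $y=\max\{1,Q^{2(d-1)/(d+4)}\}$ shows that $s_n\le C(n^\gamma m_n)^d$. Thus $s_n/m_n\le Cs_n^{1-1/d}n^\gamma=o(n^\gamma)$, and (3) proves the claim.

(ii) Take $n_0=2$, integers $n_k$ with $\log\log n_k\ge n_{k-1}$, and $T_k=n_k^{1/d}\log n_k$. With $f_0$ as in Lemma 2, let
$$f(x)=f_0(x)\Big[1+\sum_{k\ge1}n_{k-1}^{-1}\cos\{T_k(x_1+\dots+x_d)\}\Big].$$
Write $n=n_k$ and $T=T_k$. Let $P$ be the orthogonal projection onto the span of $(1,\dots,1)^\top$. For $H=y(I_d-P+T^{-2}P)$, we have $t^\top Ht\le Cy$ on the spectrum of $f_0$ and of the first $k$ stages. So $M(H)\le C(Tn^{-1}y^{-d/2}+y^2+n^{-2})$, and optimizing over $y$ gives
$$m_n\le Cn^{-\gamma}(\log n)^{4/(d+4)}.$$
It is therefore enough to show that w.h.p.
$$M(\hat H_G)\ge c(\log\log n)^{-2}\quad\text{for all }G\in\mathcal D_\kappa.\tag{13}$$

Let $H=\hat H_G$. By (5) we may assume that $\|H\|\le1$. The spectrum of stage $k$ has $|\varphi|^2d\lambda$-mass $cn_{k-1}^{-2}$, and all coordinates satisfy $|t_i|\ge T-1$ on it. By (12), the bound (13) thus holds as soon as $e_i^\top H^{-1}e_i\le T^2$ for some $i$. Put $g=\|G\|/\kappa$, and choose $i$ with $G\succeq ge_ie_i^\top$. There are three cases.

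If $g\le6T^{-2}\log n$, then $V(G)\ge c(\log n)^{d/2}$, while $B(G)\le\|f\|_2^2$. Lemma 3(i) gives $V(H)\ge1$ w.h.p.

If $\|G\|>1$, Lemma 3(iv) gives $e_i^\top H^{-1}e_i\le Cn^{2/(d+4)}\log n=o(T^2)$.

In the remaining case, $t_i^4e^{-gt_i^2}\le1$ for $|t_i|\ge T-1$ and large $k$. So $J\le CT_{k-1}^4\le\log n$. Lemma 3(iii) and $V(H)\ge cn^{-1}\|H\|^{-d/2}$ give $V(H)\ge cn^{-4/(d+4)}$. By Lemma 3(ii),
$$e_i^\top H^{-1}e_i\le C\{n^{2/(d+4)}(\log n)^{1/2}+Z_nT^2/\log n\}=o_P(T^2).$$
All three bounds are uniform in $G$, which proves (13). $\square$

**Proof of Theorem 6.** Write $t=zv+t'$ with $t'\perp v$, and $h=v^\top Hv$. The half-normal characteristic function has positive real part, and modulus asymptotic to $(2/\pi)^{1/2}/|z|$. So
$$|\varphi(t)|^2\asymp(1+z^2)^{-1}e^{-|t'|^2}.$$
We have $t^\top Ht\le2hz^2+2\|H\||t'|^2$. Also, $t^\top Ht\ge hz^2$ at one at least of the points $zv\pm t'$. Together with (5) and the subadditivity of $b^{1/2}$, these facts give
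$$B(H)\asymp\min(h^{1/2}+\|H\|^2,1).\tag{14}$$
By Hadamard's inequality,
$$V(H)\ge cn^{-1}h^{-1/2}\|H\|^{-(d-1)/2}.\tag{15}$$
Hence $m_n^{(d+7)/4}\ge c/n$. This order is attained by the matrix with eigenvalue $n^{-8/(d+7)}$ along $v$ and $n^{-2/(d+7)}$ on its orthogonal complement.

*Lower bound.* Let $g_n=n^{-2/(d+1)}$, $G\in\mathcal D_\kappa$ and $H=\hat H_G$. We may assume that $\|H\|\le1$. Note that $\sigma>1/(d+1)$, so $n^{-\sigma}=o(g_n^{1/2})$.

If $\|G\|\le\delta g_n$, then $B(G)\le C(\delta g_n)^{1/2}$ and $V(G)\ge c\delta^{-d/2}g_n^{1/2}$. For a small fixed $\delta$, Lemma 3(i) gives $M(H)\ge cg_n^{1/2}/Z_n$.

If $\|G\|>1$, then $v^\top Gv\ge c$, because $v$ has no zero coordinate. Lemma 3(iv) and (14) give $M(H)\ge cn^{-1/(d+4)}(\log n)^{-1/2}$. In both cases $M(H)\ge n^{-\sigma}$ w.h.p.

Otherwise $G\succeq ge_ie_i^\top$ for some $i$, with $g=\delta g_n/\kappa$. Since $|\varphi|^2\le Ct_i^{-2}e^{-|t'|^2/2}$ and $\partial t_i/\partial z=v_i\ne0$, we have $J\le Cg_n^{-3/2}$. Lemma 3(ii), and (12) at $t=v$, give
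$$h^{-1}\le C\{g_n^{-3/4}V(H)^{-1/2}+Z_n/g_n\}.$$
If the second term dominates, then $M(H)\ge c(g_n/Z_n)^{1/2}$, which again suffices. If not, $h^2\ge cg_n^{3/2}V(H)$. Lemma 3(iii) and (15) give $V(H)^{(d+3)/4}\ge cn^{-1}h^{-1/2}$. Eliminating $V(H)$,
$$h^{(d+4)/2}\ge cn^{-1}g_n^{3(d+3)/8}=cn^{-(d+4)\sigma}.$$
By (14), $M(H)\ge cn^{-\sigma}$.

*Upper bound.* Take $G=gI_d$ with $g=C_1g_n$, for a large constant $C_1$. Put
$$W=(n^{-1}g^{-3/8})^{4/(d+4)},\quad U(H)=h^2g^{-3/2}+\min(\|H\|^2,1),\quad Y(H)=\mathrm{SCV}(H;G)-N(G).$$
Then $nW\to\infty$ and $W=o(g^{1/2})$. We have
$$b(t^\top Ht)\le C\{h^2z^4+\min(\|H\|^2,1)(1+|t'|^4)\},$$
and, since $d\ge2$,
$$\mathbb E\int z^4k_G^2|\varphi\varepsilon|\,d\lambda\le Cn^{-1/2}g^{-2}=o(g^{-3/2}),$$
$$\mathbb E\int(1+|t'|^4)k_G^2|\varphi\varepsilon|\,d\lambda\le Cn^{-1/2}\log n=o(g^{1/2}).$$
Using also $b\le1$, we obtain $|C_G(H)|\le o_P(1)\min\{U(H),g^{1/2}\}$ uniformly in $H$.

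Let $\theta=2^{1-d}/36$. The argument for (14), with the factor $k_G^2$ included, shows that $B_G(H)\asymp U(H)$ when $h\le\theta g$, and $B_G(H)\ge cg^{1/2}$ when $h>\theta g$. For large $n$ these constants do not depend on $C_1$.

If $h\le\theta g$, then $V(G+H/2)\le(2^{d-1}h/g)^{1/2}V(H)\le V(H)/6$. By (7) and Lemma 1(ii) with $\eta_n=W$, w.h.p. and uniformly on this region,
$$c\{V(H)+U(H)\}-o_P(W)\le Y(H)\le C\{V(H)+U(H)\}.$$
The matrix with eigenvalue $W^{1/2}g^{3/4}$ along $v$ and $W^{1/2}$ on its complement lies in the region for large $n$, and has $Y\le CW$.

If $h>\theta g$, use $2N(G+H/2)\le2N(G)\le3V(G)=CC_1^{-(d+1)/2}g^{1/2}$, which holds w.h.p. For $C_1$ large this gives $Y(H)\ge cg^{1/2}$, which eventually exceeds $CW$.

Thus w.h.p. $\hat H_G$ lies in the first region and satisfies $V+U\le CW$. By (14),
$$M(\hat H_G)\le C(W+W^{1/4}g^{3/8})\le Cn^{-\sigma}.\qquad\square$$
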